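# The exact worst-case rate of ADMM with two strong convexity moduli, and its sharp step length range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zamani, Abbaszadehpeivasti and de Klerk determined the worst-case dual objective gap of the alternating direction method of multipliers (ADMM) after $N$ iterations, when the first function has relative strong convexity modulus $c_1$ and the step length satisfies $t\le c_1$. They conjectured sharper rates, for the gap and for the primal residual, when the second function is also strongly convex. We prove both conjectures and show that the rates are attained. For $t>c_1$ and $N$ above an explicit value, we then give a necessary and sufficient condition for the rate of the gap to remain valid. In particular, for $N\ge1261$ their original bound holds if and only if $t\le(2\sqrt N-1)c_1$.

## 1 Introduction

Let $f$ and $g$ be closed proper convex functions on $\mathbb R^n$ and $\mathbb R^m$. This paper concerns the problem
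$$\min\ f(x)+g(z)\quad\text{s.t.}\quad Ax+Bz=b.\tag{1}$$
Its Lagrangian is $L(x,z,\lambda)=f(x)+g(z)+\langle\lambda,Ax+Bz-b\rangle$, and its dual objective is $D(\lambda)=\inf_{x,z}L(x,z,\lambda)$. We suppose that $L$ has a saddle point $(x^\star,z^\star,\lambda^\star)$. ADMM [4, 5] is the following method, whose subproblems we assume to be solvable.

> **Algorithm 1 (ADMM).** Given $t>0$, $\lambda^0$ and $z^0$, compute for $k=1,\dots,N$:
> 1. $x^k\in\operatorname{argmin}_x\ f(x)+\langle\lambda^{k-1},Ax\rangle+\frac t2\|Ax+Bz^{k-1}-b\|^2$;
> 2. $z^k\in\operatorname{argmin}_z\ g(z)+\langle\lambda^{k-1},Bz\rangle+\frac t2\|Ax^k+Bz-b\|^2$;
> 3. $\lambda^k=\lambda^{k-1}+t(Ax^k+Bz^k-b)$.

We say that (1) *has moduli* $(c_1,c_2)$ if $f-\frac{c_1}2\|A\cdot\|^2$ and $g-\frac{c_2}2\|B\cdot\|^2$ are convex. Throughout, $c_1>0$, $c_2\ge0$, and
$$V=\|\lambda^0-\lambda^\star\|^2+t^2\|B(z^0-z^\star)\|^2,\qquad c=\frac{c_1c_2}{c_1+c_2}.$$
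Goldstein et al. [6] obtained an $O(1/N)$ rate for the dual objective when both functions are strongly convex. Our starting point is the following exact result.

**Theorem 1** ([10, Theorem 3]). *If (1) has moduli $(c_1,0)$, $t\le c_1$ and $N\ge4$, then*
$$D(\lambda^\star)-D(\lambda^N)\le\frac{V}{4Nt}.\tag{2}$$

On numerical evidence, it was conjectured in [10, Section 3] that for moduli $(c_1,c_2)$ and the same $t$ and $N$,
$$D(\lambda^\star)-D(\lambda^N)\le\frac{V}{4Nt+2c},\tag{3}$$
$$\|Ax^N+Bz^N-b\|\le\frac{\sqrt V}{Nt+c}.\tag{4}$$

Related bounds are known for Douglas–Rachford splitting with one smooth term. Davis and Yin [2] proved a last-iterate $O(1/N)$ rate for short steps. Liu and Hu [8] recently proved the analogue of (2), settling the unrelaxed case of a conjecture in [1]. They require the step length times the smoothness constant, which corresponds to $t/c_1$, to be at most $2\sqrt2-1$, or at most $15/7$ if $N\ge2$. Their method takes the proximal steps in the opposite order to the dual form of Algorithm 1, and their bound does not involve a second modulus. We know of no earlier proof of (3) or (4) for $c_2>0$.

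We improve Theorem 1 in two ways.

- We prove (3) and (4), and show that both are attained (Theorem 2 and Example 1).
- We determine for which long steps (3) remains true. If $K=1+t/c_1>2$ and $N\ge\frac74K^{3/2}+3K$, it holds for all problems exactly when an explicit $2\times2$ determinant is nonnegative. For $N\ge1261$, the hypothesis $t\le c_1$ of Theorem 1 may be replaced by $t\le(2\sqrt N-1)c_1$, and (2) fails for every larger $t$ (Corollary 1).

#### Outline of our paper

Section 2 collects the inequalities on which the analysis rests. Section 3 proves the two conjectures, and Section 4 treats long step lengths. Two scalar estimates are proved in the appendix.

#### Terminology and notation

Norms and inner products are Euclidean. We write $\iota_C$ for the indicator function of a set $C$, and put $\theta=c_2/(c_1+c_2)\in[0,1)$, so that $c_1\theta=c_2(1-\theta)=c$. Given $N,t,c_1,c_2$, we call a bound *valid* if it holds for all problems with moduli $(c_1,c_2)$, all saddle points and all starting points.

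## 2 Performance estimation

In performance estimation [3, 9], a worst-case bound is proved by combining interpolation inequalities with nonnegative multipliers. All our multipliers are explicit, and no proof relies on numerical computation.

Replace $f$ by $\frac1t\big(f(x^\star+\cdot)-f(x^\star)+\langle\lambda^\star,A\,\cdot\rangle\big)$, do the same for $g$, and replace $\lambda$ by $(\lambda-\lambda^\star)/t$. This divides $c_1,c_2,c$ and the dual gap by $t$, divides $V$ by $t^2$, and preserves the residual. In the lemmas and proofs we may therefore assume
$$t=1,\qquad b=0,\qquad (x^\star,z^\star,\lambda^\star)=0,\qquad f(0)=g(0)=0.$$
Write $f^k=f(x^k)$, $g^k=g(z^k)$ and
$$p_k=-Ax^k,\quad q_k=-Bz^k,\quad r_k=p_k+q_k,\quad d_k=q_k-q_{k-1},\quad e_k=p_{k+1}-p_k.$$
Then $\lambda^k=\lambda^{k-1}-r_k$ and $V=\|\lambda^0\|^2+\|q_0\|^2$.

For $k\ge1$, the subproblems give $-A^T(\lambda^k+d_k)\in\partial f(x^k)$ and $-B^T\lambda^k\in\partial g(z^k)$. Also $0\in\partial f(0)$ and $0\in\partial g(0)$. Hence for all $x,z$, with $p=-Ax$ and $q=-Bz$,
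$$\begin{aligned}
f(x)&\ge f^k+\langle\lambda^k+d_k,p-p_k\rangle+\tfrac{c_1}2\|p-p_k\|^2,&\qquad f(x)&\ge\tfrac{c_1}2\|p\|^2,\\
g(z)&\ge g^k+\langle\lambda^k,q-q_k\rangle+\tfrac{c_2}2\|q-q_k\|^2,& g(z)&\ge\tfrac{c_2}2\|q\|^2.
\end{aligned}\tag{5}$$

Put
$$\phi_k=\langle\lambda^k,p_k\rangle-f^k,\qquad \psi_k=\langle\lambda^k,q_k\rangle-g^k,\qquad M_k=\phi_k+\psi_k=-L(x^k,z^k,\lambda^k).$$
By (5), $-L(x,z,\lambda^N)\le M_N-\langle d_N,p-p_N\rangle-\frac{c_1}2\|p-p_N\|^2$. Therefore
$$M_N\le D(\lambda^\star)-D(\lambda^N)\le M_N+\tfrac1{2c_1}\|d_N\|^2.\tag{6}$$
For $i,j\ge1$, (5) also gives
$$\begin{aligned}
\phi_i-\phi_j&\ge\langle p_j,\lambda^i-\lambda^j\rangle+\langle d_i,p_j-p_i\rangle+\tfrac{c_1}2\|p_j-p_i\|^2,\\
\psi_i-\psi_j&\ge\langle q_j,\lambda^i-\lambda^j\rangle.
\end{aligned}\tag{7}$$
Adding the cases $(k,k+1)$ and $(k+1,k)$ yields, for $k\ge1$,
$$-\langle r_{k+1},e_k\rangle\ge\langle e_k,d_k-d_{k+1}\rangle+c_1\|e_k\|^2,\qquad-\langle r_{k+1},d_{k+1}\rangle\ge0.\tag{8}$$
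Since $r_{k+1}-r_k=e_k+d_{k+1}$, we have
$$\|r_k\|^2-\|r_{k+1}\|^2=\|e_k+d_{k+1}\|^2-2\langle r_{k+1},e_k+d_{k+1}\rangle.\tag{9}$$
Together with (8), this gives a form of the residual monotonicity of He and Yuan [7]:
$$Y_k:=\|r_k\|^2-\|r_{k+1}\|^2-\|d_{k+1}\|^2\ge2\langle d_k,e_k\rangle+(1+2c_1)\|e_k\|^2.\tag{10}$$

For $w\in\mathbb R^N$ and $2\le j\le N$, define
$$U(w)=\tfrac12\|\lambda^0\|^2-\tfrac12\Big\|\lambda^0-\sum_{j=1}^Nw_jr_j\Big\|^2-\sum_{j=1}^Nw_j(f^j+g^j),$$
$$E_j=\tfrac12\|p_j+q_0\|^2-\tfrac12\|p_1+q_0\|^2-\tfrac{c_1}2\|p_j-p_1\|^2.$$
We will bound $U(w)$ plus an average of the $E_j$ from both sides. The lower bounds, in Sections 3 and 4, do not use $c_2$. The upper bound is the next lemma. For $T\ge2$, set
$$s=\frac\theta T,\qquad\tau=\frac T{T+c}=\frac1{1+c_1s},\qquad\ell=\frac{1+c_1s}{1-s},\qquad J=1-c_1+\frac\ell{1-s}.\tag{11}$$

**Lemma 1.** *Let $w_1=1$, $w_2,\dots,w_N>0$ and $T=\sum_jw_j$. Let $\pi_2,\dots,\pi_N$ sum to one, with $0\le\pi_j\le w_j$. Put $y=\lambda^0/(T+c)$ and $u_j=p_j-\theta y$. Then*
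$$2U(w)+2\sum_{j\ge2}\pi_jE_j\le\tau V-Q,$$
*where*
$$Q=c_1\sum_jw_j\|u_j\|^2+\frac{c_2}{T+c_2}\Big\|\sum_jw_ju_j\Big\|^2-\sum_{j\ge2}\pi_j\big(2\ell\langle u_1,u_j-u_1\rangle+J\|u_j-u_1\|^2\big).$$

*Proof.* Let $u_j'=q_j-(1-\theta)y$, $W=\sum_jw_ju_j$ and $W'=\sum_jw_ju_j'$. By (5), the numbers $\tilde f_j=f^j-\frac{c_1}2\|p_j\|^2$ and $\tilde g_j=g^j-\frac{c_2}2\|q_j\|^2$ are nonnegative. Expanding the squares and using $c_1\theta=c_2(1-\theta)=c$, we find
$$2U(w)=\tau\|\lambda^0\|^2-\|W+W'\|^2-\sum_jw_j\big(c_1\|u_j\|^2+c_2\|u_j'\|^2+2\tilde f_j+2\tilde g_j\big).\tag{12}$$
Moreover,
$$\|W+W'\|^2+c_2\sum_jw_j\|u'_j\|^2\ge\|W+W'\|^2+\frac{c_2}T\|W'\|^2\ge\frac{c_2}{T+c_2}\|W\|^2,\tag{13}$$
with equality if every $u_j'$ equals $-W/(T+c_2)$.

Next let
$$\nu_1=\lambda^1+d_1-c_1p_1=(T-\theta)y-q_0-(1+c_1)u_1,\qquad\eta=\frac\theta{T-\theta}\in[0,1].$$
By (5), $\langle\nu_1,u_j-u_1\rangle\le\tilde f_j-\tilde f_1\le\tilde f_j$. We have $E_j=\langle u_j-u_1,p_1+q_0\rangle+\frac{1-c_1}2\|u_j-u_1\|^2$ and $p_1+q_0=\eta\nu_1+\ell u_1+\tau\ell q_0$. Since $\tau\ell=1/(1-s)$, it follows that
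$$\begin{aligned}2E_j={}&2\eta\langle\nu_1,u_j-u_1\rangle+\tau\|q_0\|^2-\tau\|q_0-\ell(u_j-u_1)\|^2\\&+2\ell\langle u_1,u_j-u_1\rangle+J\|u_j-u_1\|^2.\end{aligned}\tag{14}$$
Multiply (14) by $\pi_j$, sum over $j$, and add (12). The claim follows from (13) and $\eta\pi_j\le w_j$. ∎

## 3 Worst-case convergence rate

This section treats $t\le c_1$, that is, $c_1\ge1$ after normalization. We need one more lemma. The multipliers for its first four iterations are adapted from [10, Lemma 2].

**Lemma 2.** *Let $c_1\ge1$ and $\Omega=\|p_2-p_4\|^2+\|p_2-p_3\|^2+7\|p_3-p_4\|^2$. For $N\ge4$,*
$$R_N:=\sum_{k=1}^N\big(2M_k+\|r_k\|^2\big)+2E_4-2NM_N-N^2\|r_N\|^2-(N-1)^2\|d_N\|^2\ge c_1\Omega.$$

*Proof.* By (7), (10) and $c_1\ge1$,
$$\begin{aligned}R_{k+1}-R_k&=2k\big(M_k-M_{k+1}-\|r_{k+1}\|^2\big)+k^2Y_k+(k-1)^2\|d_k\|^2\\&\ge(k-1)^2\|d_k\|^2+2k(k+1)\langle d_k,e_k\rangle+k(3k+1)\|e_k\|^2.\end{aligned}$$
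This quadratic form has determinant $k(2k^3-7k^2+1)$, so it is nonnegative for $k\ge4$. It remains to treat $N=4$.

Put $a_k=p_k-p_4$. Then $2E_4-2\langle d_1,a_1\rangle+c_1\|a_1\|^2=\|a_1\|^2-2\langle a_1,r_1\rangle$. Apply (7) to each difference on the right of
$$\sum_{k=1}^4M_k-4M_4=\phi_1-\phi_4+\sum_{k=1}^3\big[(k-1)(\phi_k-\phi_{k+1})+k(\psi_k-\psi_{k+1})\big].$$
Using $\lambda^1-\lambda^4=r_2+r_3+r_4$ and $p_4+(k-1)p_{k+1}+kq_{k+1}=kr_{k+1}-a_{k+1}$, we obtain
$$\begin{aligned}R_4+9\|d_4\|^2\ge{}&\|a_1\|^2-2\langle a_1,r_1\rangle+\sum_{k=1}^3\Big[k^2\big(\|r_k\|^2-\|r_{k+1}\|^2\big)-2\langle a_{k+1},r_{k+1}\rangle\\&\qquad+(k-1)\big(2\langle d_k,e_k\rangle+c_1\|e_k\|^2\big)\Big].\end{aligned}$$
Insert (9), and use the two inequalities in (8) with multipliers $2(k^2-k)$ and $2k^2$, respectively. The terms that still contain a vector $r_k$ are
$$-2\langle a_1,r_1\rangle-2\sum_{k=1}^3\langle a_{k+1}+ke_k,r_{k+1}\rangle=2\sum_{k=1}^3k\langle a_k,e_k+d_{k+1}\rangle.$$
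Here we summed by parts, with $a_{k+1}+ke_k=(k+1)a_{k+1}-ka_k$ and $a_4=0$. Consequently,
$$\begin{aligned}R_4+9\|d_4\|^2\ge{}&\|a_1\|^2+\sum_{k=1}^3\Big[2k\langle a_k,e_k\rangle+\big(k^2+c_1(2k+1)(k-1)\big)\|e_k\|^2\\&\qquad+2(k^2-1)\langle d_k,e_k\rangle+2k\langle a_{k+1},d_{k+1}\rangle+k^2\|d_{k+1}\|^2\Big]\\
={}&\|d_2+a_2+3e_2\|^2+\|2d_3-3a_3\|^2+9\|d_4\|^2\\&+\Omega+(c_1-1)\big(5\|e_2\|^2+14\|a_3\|^2\big).\end{aligned}$$
Since $a_2=a_3-e_2$, we have $\Omega\le3\|e_2\|^2+9\|a_3\|^2$. Thus $R_4\ge c_1\Omega$. ∎

The two lemmas yield the conjectured rates.

**Theorem 2.** *If (1) has moduli $(c_1,c_2)$, $t\le c_1$ and $N\ge4$, then (3) and (4) hold.*

*Proof.* We use Lemma 1 with $\pi_4=1$ and with either $w=(1,\dots,1)$ or $w=(1,\dots,1,N+1)$. In both cases $s\le\frac14$. Hence $J\le\frac43\ell$ and $\ell':=\ell/c_1\in[0,\frac53]$.

We first show that $Q+c_1\Omega\ge0$. For fixed $u_4$, the convex quadratic $\|u_2\|^2+\|u_3\|^2+\Omega$ is minimized at $u_2=\frac8{13}u_4$, $u_3=\frac{11}{13}u_4$. Its minimum is $\frac{19}{13}\|u_4\|^2\ge\frac75\|u_4\|^2$. With $\Delta=u_4-u_1$, we get
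$$\frac{Q+c_1\Omega}{c_1}\ge\|u_1\|^2+\tfrac{12}5\|u_1+\Delta\|^2-2\ell'\langle u_1,\Delta\rangle-\tfrac43\ell'\|\Delta\|^2.$$
The right side is affine in $\ell'$ and nonnegative at $\ell'=0$. At $\ell'=\frac53$ it equals $\frac{17}5\|u_1\|^2+\frac{22}{15}\langle u_1,\Delta\rangle+\frac8{45}\|\Delta\|^2$, which is nonnegative because $\frac{136}{225}\ge\frac{121}{225}$. So $Q+c_1\Omega\ge0$.

From the definition of $U$,
$$2U(1,\dots,1)=\sum_{k=1}^N\big(2M_k+\|r_k\|^2\big),$$
$$2U(1,\dots,1,N+1)=2U(1,\dots,1)+2NM_N-N^2\|r_N\|^2.$$
Lemmas 1 and 2 now give
$$4NM_N+(N-1)^2\|d_N\|^2\le\frac{2N}{2N+c}V,\tag{15}$$
$$2NM_N+N^2\|r_N\|^2+(N-1)^2\|d_N\|^2\le\frac N{N+c}V.\tag{16}$$
As $(N-1)^2\ge2N\ge2N/c_1$, inequalities (6) and (15) prove (3).

For (4), let $\xi=p_N-\theta r_N$. Use (5) at $x=0$, $z=0$, and then $\langle r_N,d_N\rangle\le0$ from (8):
$$\begin{aligned}2M_N&\ge c_1\|p_N\|^2+c_2\|q_N\|^2-2\langle p_N,d_N\rangle\\&\ge c\|r_N\|^2+(c_1+c_2)\|\xi\|^2-2\langle\xi,d_N\rangle\ \ge\ c\|r_N\|^2-\|d_N\|^2.\end{aligned}$$
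Since $(N-1)^2\ge N$, (16) gives $N(N+c)\|r_N\|^2\le NV/(N+c)$, which is (4). ∎

Neither constant can be improved. The next example is a dual, two-block version of the Huber function example in [3].

**Example 1.** Let $t>0$ be arbitrary and $T\in\{N,2N\}$. Take $A=B=-1$, $b=0$ and
$$f(x)=\tfrac{c_1}2x^2+\iota_{[0,\theta]}(x),\qquad g(z)=\tfrac{c_2}2z^2+\iota_{[0,1-\theta]}(z).$$
The origin is a saddle point. Starting from $z^0=0$ and $\lambda^0=Tt+c$, ADMM generates
$$x^k=\theta,\qquad z^k=1-\theta,\qquad\lambda^k=(T-k)t+c,\qquad1\le k\le N.$$
Indeed, both optimality conditions follow from $\lambda^k\ge c$. Also $D(\lambda)=\frac c2-\lambda$ for $\lambda\ge c$. For $T=2N$, the dual gap is $Nt+\frac c2=V/(4Nt+2c)$. For $T=N$, the residual is $1=\sqrt V/(Nt+c)$.

## 4 Long step lengths

We turn to $t>c_1$. Our upper bound is proved under the condition
$$K:=1+\frac t{c_1}>2,\qquad N\ge\tfrac74K^{3/2}+3K.\tag{17}$$
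Put $h=2N-1$. Condition (17) implies $N\ge5.4K$ and $N\ge11$. After normalization it also gives $c_1<1$ and $c_1h\ge3$.

We now compare each iterate with all later ones, using multipliers of product form. This is a version of the moving comparison point of Zamani and Glineur [11], an idea also used in [8]. We combine it with (10). Define
$$\alpha_k=\frac{3(k-1)}{h^2},\qquad\delta_k=\frac1h+\alpha_k,\qquad v_k=1+\sum_{i=1}^{k-1}\delta_i,\qquad S_k=2N-\sum_{j=1}^kv_j,$$
$$\gamma_k=2N-v_{k+1}S_k,\qquad\rho_k=S_k^2-4N(N-k),\qquad\sigma_k=\alpha_kS_k.$$
These definitions give $\gamma_0=\gamma_1=\rho_0=\sigma_1=0$ and, for $k\ge1$,
$$\gamma_k-\gamma_{k-1}=v_k^2-\delta_kS_k,\qquad\rho_k-\rho_{k-1}=v_k^2+2\gamma_{k-1}.\tag{18}$$
The following estimates are proved in the appendix.

**Lemma 3.** *Under (17):*

1. *$S_k>0$ and $\gamma_k\ge\gamma_{k-1}\ge0$ for $1\le k\le N-1$;*
2. *$\rho_{N-1}\ge2N(K-1)$;*
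3. *$\rho_{k-1}\ge(2K-1)(\gamma_k+\sigma_k)$ for $2\le k\le N-1$.*

Choose $w_j=v_j$ for $j<N$, $w_N=S_{N-1}$, and $\pi_j=w_j/h$ for $j\ge2$. Then $\sum_{j>k}w_j=S_k$ for $k<N$. Since $S_0=2N$ and $S_1=h$, Lemma 1 applies with $T=2N$.

**Lemma 4.** *Under (17), these weights satisfy*
$$2U(w)+2\sum_{j\ge2}\pi_jE_j\ge4NM_N+\rho_{N-1}\|d_N\|^2.$$

*Proof.* Let $\kappa=1/c_1=K-1$ and $X_{ij}=M_i-M_j-\langle r_j,\lambda^i-\lambda^j\rangle$. By (7),
$$2X_{ij}\ge2\langle d_i,p_j-p_i\rangle+c_1\|p_j-p_i\|^2.\tag{19}$$

*Step 1: an identity.* We claim that
$$U(w)-2NM_N=\sum_{1\le i<j\le N}\delta_iw_jX_{ij}+\sum_{k=1}^{N-1}\Big[\gamma_kX_{k,k+1}+\frac{\rho_k}2\big(\|r_k\|^2-\|r_{k+1}\|^2\big)\Big].\tag{20}$$
To check this, write $\lambda^i-\lambda^j=\sum_{l=i+1}^jr_l$ and
$$U(w)=\sum_jw_jM_j+\sum_{l\le j}w_j\langle r_l,r_j\rangle-\tfrac12\Big\|\sum_jw_jr_j\Big\|^2.$$
By (18), the coefficients on the right of (20) are as follows, and each agrees with the left.

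- For $M_k$ with $k<N$: $\delta_kS_k-v_k(v_k-1)+\gamma_k-\gamma_{k-1}=w_k$. The coefficients of $M_N$ then agree too, because those of $M_1,\dots,M_N$ sum to zero on both sides.
- For $\langle r_l,r_j\rangle$ with $l<j$: $-(v_l-1)w_j=w_j-w_lw_j$.
- For $\|r_j\|^2$ with $j<N$: $-(v_j-1)v_j-\gamma_{j-1}+\frac12(\rho_j-\rho_{j-1})=w_j-\frac12w_j^2$.
- For $\|r_N\|^2$: $-(v_N-1)w_N-\gamma_{N-1}-\frac12\rho_{N-1}=w_N-\frac12w_N^2$.

*Step 2: the double sum.* Fix $j\ge2$. Sum the identity
$$2\langle d_i,p_j-p_i\rangle=\|p_j+q_i\|^2-\|p_j+q_{i-1}\|^2+\|r_i-d_i\|^2-\|r_i\|^2$$
over $1\le i\le j$. We have $r_1-d_1=p_1+q_0$. For $i\ge2$, (8) gives $\|r_i-d_i\|^2-\|r_i\|^2\ge\|d_i\|^2$. Thus
$$2\sum_{i<j}\langle d_i,p_j-p_i\rangle+c_1\|p_j-p_1\|^2\ge-2E_j-\sum_{k<j}Y_k.\tag{21}$$

We also have
$$2\langle d_i,p_j-p_i\rangle=2\langle d_i+e_i,p_j-p_i\rangle+\|p_j-p_{i+1}\|^2-\|p_j-p_i\|^2-\|e_i\|^2.$$
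Since $\alpha_1=0$, summation by parts gives
$$\sum_{i=2}^{j-1}\alpha_i\big(\|p_j-p_{i+1}\|^2-\|p_j-p_i\|^2\big)=-\frac3{h^2}\sum_{i=2}^{j-1}\|p_j-p_i\|^2.$$
Now $c_1\delta_i-3/h^2\ge c_1\alpha_i$, because $c_1h\ge3$. Young's inequality therefore yields
$$\sum_{i=2}^{j-1}\big[2\alpha_i\langle d_i,p_j-p_i\rangle+c_1\delta_i\|p_j-p_i\|^2\big]\ge-\sum_{i=2}^{j-1}\alpha_i\big(\kappa\|d_i+e_i\|^2+\|e_i\|^2\big).\tag{22}$$

Multiply (21) by $w_j/h$ and (22) by $w_j$, and sum over $j$. Together with (19) and (20), this gives
$$\begin{aligned}2U(w)+2\sum_j\pi_jE_j-4NM_N\ge\sum_{k=1}^{N-1}\Big[&\tilde\rho_kY_k+\rho_k\|d_{k+1}\|^2+\gamma_k\big(2\langle d_k,e_k\rangle+c_1\|e_k\|^2\big)\\&-\sigma_k\big(\kappa\|d_k+e_k\|^2+\|e_k\|^2\big)\Big],\end{aligned}\tag{23}$$
where $\tilde\rho_k=\rho_k-S_k/h$. By (18), $\tilde\rho_k=\rho_{k-1}+\gamma_{k-1}+\gamma_k+\sigma_k\ge0$. In particular, $\tilde\rho_1=0$.

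*Step 3: the remaining quadratic forms.* Apply (10), and put $\Gamma_k=2\gamma_k+\gamma_{k-1}+\sigma_k$. The right side of (23) is at least
$$\rho_{N-1}\|d_N\|^2+\sum_{k=2}^{N-1}\big[P_k\|d_k+e_k\|^2+2\Gamma_k\langle d_k+e_k,e_k\rangle+P'_k\|e_k\|^2\big],$$
where
$$P_k=\rho_{k-1}-\kappa\sigma_k,\qquad P'_k=c_1(2\rho_{k-1}+2\Gamma_k-\gamma_k)-\Gamma_k-\gamma_k-\sigma_k.$$
Lemma 3 gives $2\gamma_k+\sigma_k\le\Gamma_k\le3\gamma_k+\sigma_k$ and $\rho_{k-1}\ge(2\kappa+1)(\gamma_k+\sigma_k)$. Hence
$$P_k\ge\kappa(2\gamma_k+\sigma_k),\qquad P'_k\ge c_1(5\gamma_k+4\sigma_k).$$
Thus $P_kP_k'\ge(3\gamma_k+\sigma_k)^2\ge\Gamma_k^2$, and every bracket is nonnegative. ∎

With $T=2N$ and $\ell,J$ as in (11), define
$$H(N,c_1,c_2)=\begin{pmatrix}c_1T+\dfrac{c_2T^2}{T+c_2}&-\ell\\[2mm]-\ell&(c_1+2\ell)\dfrac{T-1}T-J\end{pmatrix}.$$
For vectors $\mu,\Delta$, write $H[\mu,\Delta]=H_{11}\|\mu\|^2+2H_{12}\langle\mu,\Delta\rangle+H_{22}\|\Delta\|^2$. For $c_2=0$ we have $\ell=1$ and
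$$\det H(N,c_1,0)=4Nc_1^2-(1+c_1)^2.\tag{24}$$
The next lemma is also proved in the appendix.

**Lemma 5.** *If $N\ge11$ and $1/(2\sqrt N-1)\le c_1\le1$, then $\det H(N,c_1,c_2)\ge0$ for all $c_2\ge0$.*

**Theorem 3.** *Let (1) have moduli $(c_1,c_2)$, and assume (17). If $\det H(N,c_1/t,c_2/t)\ge0$, then (3) holds. The determinant condition is satisfied whenever $t\le(2\sqrt N-1)c_1$.*

*Proof.* By (6), Lemma 3(2), Lemma 4 and Lemma 1,
$$4N\big(D(\lambda^\star)-D(\lambda^N)\big)\le\frac{2N}{2N+c}V-Q.$$
So it suffices to prove $Q\ge0$. Let
$$\bar u=\sum_{j\ge2}\pi_ju_j,\qquad\mu=\frac{u_1+h\bar u}T,\qquad\Delta=\bar u-u_1.$$
Since $s\le\frac1{22}$, we have $J\le1+\frac{1+s}{(1-s)^2}\le3\le c_1h$. Therefore the map
$$u\mapsto c_1h\|u\|^2-2\ell\langle u_1,u-u_1\rangle-J\|u-u_1\|^2$$
is convex. By Jensen's inequality, replacing $u_2,\dots,u_N$ by $\bar u$ does not increase $Q$. Substituting $u_1=\mu-\frac{T-1}T\Delta$ and $\bar u=\mu+\frac1T\Delta$ then gives $Q\ge H[\mu,\Delta]$. This is nonnegative because $H_{11}>0$ and $\det H\ge0$. The last assertion is Lemma 5. ∎

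Example 1 shows that the bound of Theorem 3 is attained. Perturbing that example in a second dimension shows that the determinant condition is necessary.

**Theorem 4.** *Let $N\ge4$, $t>(2\sqrt N-1)c_1$ and $\det H(N,c_1/t,c_2/t)<0$. Then (3) fails for some problem in $\mathbb R^2\times\mathbb R^2$ with moduli $(c_1,c_2)$.*

*Proof.* After normalization, $c_1<\frac13$ and $s\le\frac18$. Let $T=2N$, $\omega=\ell/H_{11}$ and $\beta=\omega+1/T$. For small $\varepsilon>0$, and a bounded $\zeta$ to be chosen, put
$$y=(1,0),\qquad\mu=(\varepsilon^{3/2},\omega\varepsilon),\qquad\Delta=(\zeta\varepsilon^2,\varepsilon),$$
$$p=\theta y+\mu+\tfrac1T\Delta,\qquad p_1=p-\Delta,\qquad q=(1-\theta)y-\tfrac T{T+c_2}\mu.$$
Take $A=B=-I$, $b=0$ and
$$f=\tfrac{c_1}2\|\cdot\|^2+\iota_{\operatorname{conv}\{0,p_1,p\}},\qquad g=\tfrac{c_2}2\|\cdot\|^2+\iota_{\operatorname{conv}\{0,q\}}.$$
The origin is a saddle point. Start from $\lambda^0=(T+c)y$ and $z^0=\ell\Delta$.

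*Step 1: the iterates.* We claim that $x^1=p_1$, that $x^k=p$ for $k\ge2$, and that $z^k=q$ for $k\ge1$. In that case $\lambda^k=\lambda^0+\Delta-k(p+q)$ for $k\ge1$. Put
$$\nu_1=\lambda^0-z^0-(1+c_1)p_1,\qquad\nu_k=\lambda^k-c_1p\quad(2\le k\le N).$$
The subproblems are strictly convex, so it suffices to verify their optimality conditions:
$$\langle\nu_1,\Delta\rangle\le0,\qquad\langle\nu_k,\Delta\rangle\ge0\quad(2\le k\le N),\tag{25}$$
$$\langle\nu_k,x^k\rangle\ge0,\qquad\langle\lambda^k-c_2q,q\rangle\ge0\quad(1\le k\le N).\tag{26}$$

As $\varepsilon\to0$, the first coordinate of each $\nu_k$ has a positive limit, and that of $x^k$ is $\theta+\varepsilon^{3/2}+O(\varepsilon^2)$. All second coordinates are $O(\varepsilon)$. Also $\langle\lambda^k-c_2q,q\rangle\to(T-k)(1-\theta)>0$. So (26) holds for small $\varepsilon$.

Uniformly for bounded $\zeta$,
$$\varepsilon^{-2}\langle\nu_1,\Delta\rangle=(T-\theta)(\zeta-\zeta_0)+o(1),\qquad\zeta_0=\frac{\ell+(1+c_1)(\beta-1)}{T-\theta}.$$
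By the intermediate value theorem, we may choose $\zeta=\zeta_0+o(1)$ with $\langle\nu_1,\Delta\rangle=0$. For $k\ge2$ we then have
$$\varepsilon^{-2}\langle\nu_k,\Delta\rangle\to\chi(k):=(T-k)\zeta_0+1-c_1\beta-k\Big(\frac1T+\frac{c_2\omega}{T+c_2}\Big).$$
Since $1\le\ell\le\frac{25}{21}$ and $\beta>0$,
$$\chi(0)\ge1-\frac{c_1}{1-s}>\frac12,\qquad\chi(T)=-\frac{\ell+c_1}T>-\frac14.$$
As $\chi$ is affine, $\chi(k)>\frac18$ for $0\le k\le T/2$. This proves (25) for small $\varepsilon$.

*Step 2: the dual gap.* Apply Lemma 1 with $w_j=(T-1)/(N-1)$ and $\pi_j=1/(N-1)$ for $j\ge2$. In the notation of its proof,
$$\tilde f_j=\tilde g_j=0,\quad W=T\mu,\quad u_j'=-\frac W{T+c_2},\quad q_0=\ell\Delta,\quad\langle\nu_1,\Delta\rangle=0.$$
Hence the lemma holds with equality, and $Q=H[\mu,\Delta]$. Since $\sum_jw_jr_j=T(p+q)-\Delta$, expanding the definitions gives
$$U(w)+E_N-TM_N=-\langle\nu_1,\Delta\rangle=0.$$
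All the $E_j$ coincide, so (6) yields
$$4N\big(D(\lambda^\star)-D(\lambda^N)\big)\ge\tau V-H[\mu,\Delta]=\tau V-\frac{\det H}{H_{11}}\varepsilon^2+O(\varepsilon^3).$$
For small $\varepsilon$ this exceeds $\tau V=2NV/(2N+c)$, so (3) fails. ∎

**Corollary 1.**

1. *Under (17), bound (3) is valid if and only if $\det H(N,c_1/t,c_2/t)\ge0$.*
2. *Let $c_2=0$ and $N\ge1261$. Then (2) is valid if and only if $t\le(2\sqrt N-1)c_1$. The "only if" part holds for every $N\ge4$.*

*Proof.* (1) Sufficiency is Theorem 3. If the determinant is negative, Lemma 5 shows that $t>(2\sqrt N-1)c_1$, and Theorem 4 applies.

(2) Necessity follows from (24) and Theorem 4. Theorem 2 covers $t\le c_1$, so suppose that $2<K\le\bar K:=2\sqrt N$. Since $\bar K\ge71$ and $59^2>49\cdot71$, we have $\bar K-7\sqrt{\bar K}-12\ge0$. Therefore
$$\tfrac74K^{3/2}+3K\le\tfrac74\bar K^{3/2}+3\bar K\le\tfrac14\bar K^2=N.$$
Thus (17) holds, and Theorem 3 applies. ∎

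For fixed $c_1,c_2$ and $t=a\sqrt N$ with $a>0$, condition (17) holds for large $N$, and the determinant tends to $4c_1(c_1+c_2)/a^2-1$. The critical step length for (3) is therefore asymptotically $2\sqrt{Nc_1(c_1+c_2)}$.

## Concluding remarks

We proved both conjectures of [10] in their full stated range, and characterized the validity of the dual bound for long steps under (17). Three questions remain open.

- For $c_2=0$ and $N\le1260$, we have not decided the step lengths $c_1<t\le(2\sqrt N-1)c_1$ that violate (17).
- Beyond the threshold, we show that (3) fails but do not find the exact worst-case value.
- The residual bound (4) is proved only for $t\le c_1$.

## A Appendix

*Proof of Lemma 3.* Summing the definitions gives
$$v_{k+1}=1+\frac kh+\frac{3k(k-1)}{2h^2},\qquad S_k=2N-k-\xi_k,\qquad\xi_k=\frac{k(k-1)}{2h}\Big(1+\frac{k-2}h\Big).$$
Multiplying out, we obtain
$$\gamma_k=\frac{5k(k-1)^2}{2h^2}+\frac{k^2(k-1)(5k-7)}{4h^3}+\frac{3k^2(k-1)^2(k-2)}{4h^4},$$
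$$\rho_k=k+\frac{k(k-1)}h+\frac{k(k-1)^2(k-2)}{h^2}+\xi_k^2.$$

The formula for $\gamma_k$ shows that it is nonnegative and nondecreasing over the integers $k\ge0$. Since $\xi_{N-1}\le\frac38(N-2)$, we have $S_k\ge S_{N-1}\ge(5N+14)/8>0$. This proves (1). As $N\ge5.4K$, it also gives
$$\rho_{N-1}=S_{N-1}^2-4N\ge\tfrac{25}{64}N^2-2N\ge2N(K-1),$$
which is (2).

For (3), let $i=k-1$, so that $1\le i\le h/2$. Then
$$\frac{h^2\rho_i}i\ge h^2+h(i-1)+\tfrac14(i-1)^2(5i-8)\ge h^2+\tfrac54i^3-\tfrac52i^2,$$
and
$$\begin{aligned}\frac{h^2(\gamma_k+\sigma_k)}i&=3h+\frac{5i^2-i}2+\frac{(i^2-1)(5i+2)}{4h}+\frac{3i(i-1)(i^2-1)}{4h^2}\\&\le3h+\tfrac52i^2+\frac{13i^3}{8h}.\end{aligned}$$
Put $\vartheta=(6K-3)/h$. By (17), $h(1-\vartheta)\ge\frac72K^{3/2}$, so $0<\vartheta<1$. Using the AM–GM inequality $a+a'\ge3(aa'^2/4)^{1/3}$ and $(1-\frac{13}{30}\vartheta)^2\ge1-\vartheta$, we get
$$\begin{aligned}\frac{h^2}i\big(\rho_i-(2K-1)(\gamma_k+\sigma_k)\big)&\ge h^2(1-\vartheta)+\tfrac54\big(1-\tfrac{13}{30}\vartheta\big)i^3-5Ki^2\\&\ge\Big[3\big(\tfrac{25}{64}h^2(1-\vartheta)^2\big)^{1/3}-5K\Big]i^2\\&\ge\Big[3\big(\tfrac{1225}{256}\big)^{1/3}-5\Big]Ki^2.\end{aligned}$$
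This is positive because $\frac{1225}{256}>\frac{125}{27}$. ∎

*Proof of Lemma 5.* The hypotheses give
$$T\ge22,\qquad s\le\tfrac1{22},\qquad c_1\ge\tfrac3T\ge3s,\qquad4Nc_1^2\ge(1+c_1)^2,\qquad1\le\ell\le\tfrac{1+s}{1-s}.$$
Since $c_2\ge c=c_1sT$,
$$H_{11}\ge c_1T\Big(1+\frac{sT}{1+c_1s}\Big)\ge c_1T\,\frac{1+17s}{1+s}.$$
Furthermore,
$$H_{22}=2c_1-\frac{c_1+2\ell}T+\frac{s(c_1-2c_1s-s)}{(1-s)^2},$$
and the last term is nonnegative. Hence
$$c_1TH_{22}\ge4Nc_1^2-c_1^2-2c_1\ell\ge1-2c_1(\ell-1)\ge\frac{1-5s}{1-s}.$$
Finally,
$$(1+17s)(1-5s)(1-s)\ge(1+17s)(1-6s)\ge1+4s\ge(1+s)^3.$$
Therefore $H_{11}H_{22}\ge\big(\frac{1+s}{1-s}\big)^2\ge\ell^2$. ∎
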